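# Nonlinear Innovations in a Reduced Universe: The Critical Mixing Exponent is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any subset of the series in a stationary linear VAR has its own Wold representation. We ask whether this property survives in nonlinear dynamic models, where innovations must be independent. Let $(x_t)$ be a stationary Markov process with a continuous, strictly positive transition density, and let $y_t$ be any function of $x_t$ with an atomless distribution. If the strong mixing coefficients of $(x_t)$ are $O(k^{-a})$ with $a>1/2$, then $y_t$ is a measurable function of current and past i.i.d. Gaussian innovations, which are themselves measurable functions of current and past $y$'s. The exponent $1/2$ cannot be lowered. For every $\eta>0$ we construct a bivariate Markov process, with a smooth, strictly positive transition density and $\beta$-mixing coefficients $O(k^{-1/2}\log^3k)$, whose first component has no nonlinear innovation explaining more than a fraction $\eta$ of its variance.

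**Keywords:** Nonlinear Innovations, Wold Representation, Fundamentalness, Impulse Response Functions, Hidden Markov Process, Mixing, Coupling.

**JEL Codes:** C01, C22, C32.

## 1 Introduction

In linear dynamic models, omitting series changes the shocks but does not put their existence in doubt. The remaining series are still a moving average of innovations that can be computed from their own history. Structural shocks may fail to be fundamental for the smaller system [see Lippi and Reichlin (1994)], but some fundamental shocks always exist. Our objective is to find when this is also true in nonlinear dynamic models.

Gouriéroux and Lee (2025) define nonlinear Impulse Response Functions (IRF) from the representation $x_t=g(x_{t-1};\varepsilon_t)$ of a Markov process with a positive transition density. They argue that the innovation must be independent of the past, and not merely uncorrelated with it. They also stress that the analysis depends on the universe, that is, on the list of series. Removing a series generally destroys the Markov property, and they recover it under a noncausality condition. Without such a condition one can still compute innovations from the infinite past. The difficulty is to know whether some choice of them drives the observed series.

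We show that the answer is governed by the mixing rate of the large system, assumed stationary with a continuous, strictly positive transition density.

- If the rate is $O(k^{-1/2}(\log k)^{-b})$ with $b>1$, every measurement of the system with an atomless distribution, and so every subset of its series, has fundamental innovations (Proposition 2). The representation is measurable, but not necessarily smooth.
- At the rate $O(k^{-1/2}\log^3k)$ this can fail almost completely, even for two series with a smooth transition density. The innovations of the pair can explain all the variance of the first series, while no innovation of the first series alone explains more than, say, one percent of it (Proposition 3).

The existence of such representations is a problem of Wiener (1958), and causal representations now underlie much of nonlinear time series analysis [see Wu (2005)]. Rosenblatt (1959) and Hanson (1963) treated classes of Markov processes, and Rosenblatt (2009) showed that a trivial remote past is not sufficient. For infinite memory, Comets et al. (2002), Bressaud et al. (2006) and Ceillier and Leuridan (2011) obtain generating noises, which may involve auxiliary randomness, when the influence of remote lags is summable or nearly so. The bound on this influence that mixing provides is not summable near our threshold. On the negative side, Vershik (1995) and Dubins et al. (1996) construct information flows that no independent sequence generates. Our counterexample uses the idea of Dubins et al. of accumulating many small coded biases. To our knowledge, neither the threshold nor a counterexample obtained from a Markov process with a positive density has appeared in this literature.

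Section 2 introduces the model and relates fundamentalness to impulse responses. Section 3 gives the existence result and Section 4 the counterexample. Section 5 concludes. The longer proofs are in the appendices.

## 2 Nonlinear Framework

### 2.1 The Two Universes

**Assumption 1.** *The process $(x_t)_{t\in\mathbb Z}$ is stationary and Markov on $\mathbb R^m$, with a transition density $f(x'|x)$ that is jointly continuous and strictly positive. The observed process is $y_t=A(x_t)\in\mathbb R^n$, where $A$ is a Borel function and the distribution $\nu$ of $y_t$ has no atom.*

The leading case is $x_t=(y_t,\zeta_t)$, where $\zeta_t$ is omitted. We write $\underline y_t=(y_t,y_{t-1},\dots)$ and $\mathcal F_t=\sigma(\underline y_t)$. The symbol $\pi$ denotes both the distribution of $x_t$ and its density, and $\|\cdot\|$ is the total variation distance (the supremum over events). The mixing coefficients are
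$$\alpha(k)=\sup_{B,C}\big|\mathbb P(x_0\in B,x_k\in C)-\pi(B)\pi(C)\big|\ \le\ \beta(k)=\big\|\mathrm{law}(x_0,x_k)-\pi\otimes\pi\big\|.$$

Let $\mu^-$ be the law of $\underline y_0$ and $\mu^+$ the law of $(y_1,y_2,\dots)$. The joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge1}$ has the positive density $f(x_1|x_0)/\pi(x_1)$ with respect to the product of their laws. Therefore
$$\text{the law of }\big(\underline y_0,(y_t)_{t\ge1}\big)\text{ is equivalent to }\mu^-\otimes\mu^+.\tag{2.1}$$
In particular, $y_t$ has a predictive density $q(\cdot|\underline y_{t-1})$ with respect to $\nu$. We choose a version that is strictly positive for every history.

### 2.2 Fundamental Innovations and Impulse Responses

**Definition 1.** *A nonlinear innovation of $(y_t)$ is a sequence $\varepsilon_t=e(\underline y_t)$ of $N(0,Id_n)$ variables such that $\varepsilon_t$ is independent of $\mathcal F_{t-1}$ and*
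$$y_t=g(\underline y_{t-1};\varepsilon_t).\tag{2.2}$$
*It is fundamental if moreover $y_t=G(\varepsilon_t,\varepsilon_{t-1},\dots)$. The functions $e,g,G$ are Borel and do not depend on $t$.*

Innovations always exist under Assumption 1, by the conditional quantile transformation. For a scalar series with finite variance, the share explained by current and past innovations is
$$R^2(\varepsilon)=\mathbb V\big[\mathbb E(y_t|\underline\varepsilon_t)\big]\big/\mathbb V(y_t),$$
and $\varepsilon$ is fundamental if and only if $R^2(\varepsilon)=1$.

This share has an impulse response interpretation. Replace the history $\underline y_0$ by an independent copy $\underline y'_0$, and keep the later innovations:
$$y'_t=g(\underline y'_{t-1};\varepsilon_t),\qquad t\ge1.\tag{2.3}$$
Then $y'_h-y_h$ is the analogue, for infinite memory, of the Pseudo IRF of Gouriéroux and Lee (2025).

**Proposition 1.** *For a scalar series with finite variance, $\mathbb E(y_hy'_h)$ increases to $\mathbb E[\mathbb E(y_0|\underline\varepsilon_0)^2]$ as $h\to\infty$. Equivalently, $\frac12\mathbb E(y'_h-y_h)^2$ decreases to $(1-R^2(\varepsilon))\mathbb V(y_0)$.*

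**Proof:** Given $\varepsilon_1,\dots,\varepsilon_h$, the variables $y_h$ and $y'_h$ are i.i.d. By stationarity, $\mathbb E(y_hy_h')=\mathbb E[\mathbb E(y_0|\varepsilon_{-h+1},\dots,\varepsilon_0)^2]$. The result follows by martingale convergence. ∎

The pair (2.3) is an example of the following notion.

**Definition 2.** *A nonanticipative coupling is a pair $(y,y')$ of copies of the process such that $\underline y_0$ and $\underline y_0'$ are independent and neither copy Granger causes the other. That is, given $\mathcal G_{t-1}=\sigma(\underline y_{t-1},\underline y'_{t-1})$, the variables $y_t$ and $y'_t$ have densities $q(\cdot|\underline y_{t-1})$ and $q(\cdot|\underline y'_{t-1})$.*

Such couplings are a standard tool in the theory of filtrations [see Émery and Schachermayer (2001)].

## 3 Existence of Fundamental Innovations

### 3.1 The Existence Result

**Proposition 2.** *Suppose that Assumption 1 holds and that $\alpha(k)=O(k^{-1/2}(\log k)^{-b})$ for some $b>1$. Then $(y_t)$ has a fundamental innovation. Moreover, every nonlinear innovation is a mean square limit of fundamental ones.*

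The proposition follows from four lemmas, all stated under Assumption 1. The first measures what is lost by predicting from only $k$ observations. Put
$$\gamma(k)=\mathbb E\big\|\mathrm{law}\big((y_t)_{t>k}\,|\,\mathcal F_k\big)-\mathrm{law}\big((y_t)_{t>k}\,|\,y_1,\dots,y_k\big)\big\|.$$

**Lemma 1.** *There is a constant $C$ such that $\gamma(k)\le Ck^{-1}\big(1+\sum_{i=1}^k\alpha(i)\big)$.*

**Proof:** See Appendix A.1.

For $t\ge1$, let $q^0_t(\cdot|y_1,\dots,y_{t-1})>0$ be the predictive density based on the observations since date 1, and set
$$r_t=q^0_t(y_t|y_1,\dots,y_{t-1})\big/q(y_t|\underline y_{t-1}).$$

**Lemma 2.** *If $\gamma(k)=O(k^{-1/2}(\log k)^{-b})$ with $b>1$, then $\sum_t|r_t-1|<\infty$ almost surely.*

**Proof:** See Appendix A.2.

The exponent $1/2$ enters at this step. Bounding the terms one at a time would require $\sum_k\gamma(k)<\infty$. But the terms with $k<t\le2k$ are relative increments of a single martingale, and their sum is typically of order $\sqrt k\,\gamma(k)$, not $k\,\gamma(k)$.

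**Lemma 3.** *If $\sum_t|r_t-1|<\infty$ almost surely, there is a nonanticipative coupling in which, almost surely, $y_t=y_t'$ for all large $t$.*

**Proof:** See Appendix A.3.

**Lemma 4.** *If there is a nonanticipative coupling with $\mathbb P(y_t\ne y_t')\to0$, then fundamental innovations exist and are dense, in mean square, among nonlinear innovations.*

**Proof:** See Appendix A.4.

Lemma 4 is an atomless version of a case of the theorem of Hoffman and Rudolph (2002). We prove it by the category method of Burton and Rothstein (1977), and claim no novelty for the approach.

**Remark 1:** If $(y_t)$ is itself Markov, then $r_t=1$ for $t\ge2$, and Lemmas 3 and 4 apply without any mixing rate. In particular, the complete system $(x_t)$ always has a fundamental innovation.

### 3.2 Consequence for Identification

Let $y^{(\delta)}_{t+h}$ be the trajectory generated by (2.2) when $\varepsilon_t$ is replaced by $\varepsilon_t+\delta$. For a bounded function $\varphi$, a Gaussian change of variable gives the expected IRF:
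$$\mathbb E\big[\varphi(y^{(\delta)}_{t+h})-\varphi(y_{t+h})\,\big|\,\mathcal F_{t-1}\big]=\mathbb E\big[\varphi(y_{t+h})\big(e^{\delta'\varepsilon_t-|\delta|^2/2}-1\big)\,\big|\,\mathcal F_{t-1}\big].$$
When innovations converge in mean square, the exponential converges in $L^1$ by Scheffé's lemma. This proves the following result.

**Corollary 1.** *Under the conditions of Proposition 2, for given $\delta$ and bounded $\varphi$, the expected IRF of any innovation is an $L^1$ limit, uniformly in $h$, of expected IRFs of fundamental innovations.*

Thus, under these conditions, imposing fundamentalness does not reduce the closure of the identified set of expected IRFs.

### 3.3 Examples

**Example 1: Conditionally Gaussian Systems.** Let $x_t=m(x_{t-1})+D(x_{t-1})w_t$, where $(w_t)$ is a standard Gaussian white noise, $m$ and $D$ are continuous, and $D$ is invertible. Suppose that $|m(x)|^2+\mathrm{Tr}\,D(x)D(x)'\le c|x|^2+C$ with $c<1$. The stationary solution is then geometrically mixing [Meyn and Tweedie (1993), Chapters 15–16]. Every subset of its series has a fundamental innovation, whatever the pattern of causality.

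**Example 2: More Factors than Series.** Let the components of $x_t$ be independent stationary Markov sources with continuous positive transition densities and $\beta$-mixing coefficients $O(k^{-a})$, $a>1/2$. The coefficient $\beta(k)$ of the vector is at most the sum of those of the sources. Proposition 2 therefore applies to any atomless $y_t=A(x_t)$, including a single series driven by many factors.

## 4 Nonexistence under Slower Mixing

**Proposition 3.** *For every $\eta>0$ there is a stationary Markov process $(y_t,\zeta_t)$ on $\mathbb R^2$ such that:*

1. *its transition density is strictly positive and $C^\infty$;*
2. *$\beta(k)=O(k^{-1/2}\log^3k)$;*
3. *$y_t$ has finite variance, and $R^2(\varepsilon)\le\eta$ for every nonlinear innovation $\varepsilon$ of $(y_t)$.*

**Proof:** See Appendix B.

By Proposition 1, under every identification scheme for this series, the mean square response to a change of history is at least $2(1-\eta)\mathbb V(y_0)$ at all horizons. By Remark 1, observing the single additional series $\zeta_t$ restores a fundamental representation.

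The construction attains the order of magnitude found in Lemma 2. Consider a hidden episode of length $k$, in progress with probability $p$, which tilts each observation by $k^{-1/2}$. It is too weak to be detected reliably. It therefore moves each prediction by about $pk^{-1/2}$, even when it is not taking place. Over $k$ dates these effects add up to $p\sqrt k$, while the contribution to the mixing coefficient is only about $p$.

We use episodes on every dyadic scale, and let the direction of the tilt on one scale encode the observations on the next larger scale. When $p\sqrt k$ is large, a disagreement between two copies of the process is passed down from scale to scale.

**Corollary 2.** *Consider the statement: "every process satisfying Assumption 1 with $\alpha(k)=O(k^{-a})$ has a fundamental innovation". It is true for $a>1/2$ and false for $a<1/2$. The same holds with $\beta$ in place of $\alpha$.*

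## 5 Concluding Remarks

For stationary Markov systems with continuous positive transition densities, a mixing exponent above $1/2$ guarantees fundamental shocks in every reduced universe. This includes all such systems that are geometrically ergodic. Below that exponent, omitting one series can leave no fundamental shocks at all, which has no counterpart in the linear theory.

Three limitations remain. The rates between $k^{-1/2}(\log k)^{-1}$ and $k^{-1/2}\log^3k$, including $k^{-1/2}$ itself, are not settled. The function $g$ obtained in Proposition 2 is only measurable, whereas Proposition 3 excludes smooth and nonsmooth innovations alike. Finally, the counterexample is built for the purpose, and we do not know whether the failure occurs in a standard parametric family.

## Appendix A: Proof of Proposition 2

### A.1 Proof of Lemma 1

We use two conditionally independent hidden paths, as in the literature on filter stability [Kleptsyna and Veretennikov (2008), Douc et al. (2009); see Tong and van Handel (2012) for results without rates].

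Let $(x'_1,\dots,x'_k)$ be a conditionally independent copy of $(x_1,\dots,x_k)$ given $y_1,\dots,y_k$. Let $\pi_y$ be the conditional law of $x_0$ given $y_0=y$. Given the observations, the pair of paths has a density proportional to
$$\prod_{t=1}^{k-1}\frac{f(x_{t+1}|x_t)f(x'_{t+1}|x'_t)}{\pi(x_{t+1})\pi(x'_{t+1})}$$
with respect to $\bigotimes_t(\pi_{y_t}\otimes\pi_{y_t})$. Given both paths, mark each date $t<k$ independently with probability
$$m_t=\min\Big\{1,\frac{f(x'_{t+1}|x_t)f(x_{t+1}|x'_t)}{f(x_{t+1}|x_t)f(x'_{t+1}|x'_t)}\Big\}.$$

Exchanging the two paths from date $t+1$ onwards preserves the reference measure, the numbers $m_s$ for $s<t$, and the product of the density with $m_t$. Hence it preserves the conditional law of the paths on the event that the first mark is at $t$. The conditional laws of $(x_1,x_k)$ and $(x_1,x'_k)$ thus differ by at most the conditional probability of no mark. The second law is the product of the margins of the first, so
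$$\mathbb E\big\|\mathrm{law}(x_k|x_1,y_1,\dots,y_k)-\mathrm{law}(x_k|y_1,\dots,y_k)\big\|\le\mathbb P(\text{no mark}).$$
By the Markov property, adding $(x_t)_{t\le0}$ to the first conditioning set changes nothing, and the future depends on these variables only through $x_k$. Convexity of the distance then gives $\gamma(k)\le\mathbb P(\text{no mark})$.

Choose a compact set $B$ with $\pi(B)\ge0.95$. There is $c>0$ such that $m_t\ge c$ when $x_t,x_{t+1},x'_t,x'_{t+1}\in B$. If $k\ge10$ and each path spends at most $k/10$ dates outside $B$, this holds for at least $k/2$ dates. Each path has the stationary law, so Chebyshev's inequality gives
$$\mathbb P(\text{no mark})\le(1-c)^{k/2}+\frac{1600}{k}\Big(1+\sum_{i=1}^k\alpha(i)\Big).\qquad∎$$

### A.2 Proof of Lemma 2

Let $L=2^j$ and $T_j=\sum_{L<t\le2L}|r_t-1|$. For $L\le t\le2L$, put $M_t=\prod_{L<s\le t}r_s$. This is an $(\mathcal F_t)$-martingale with $M_L=1$. Its last value is the ratio of the densities of $(y_{L+1},\dots,y_{2L})$ given $(y_1,\dots,y_L)$ and given $\mathcal F_L$. Hence $\mathbb E|M_{2L}-1|\le2\gamma(L)$.

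Let $S^2=\sum_{L<t\le2L}(M_t-M_{t-1})^2$. Burkholder's (1973, Theorem 3.1) inequality, applied to the martingale $M_t-1$, states that $\lambda\,\mathbb P(S>\lambda)\le3\,\mathbb E|M_{2L}-1|$. Doob's inequality gives $\mathbb P(\min_tM_t<1/2)\le4\gamma(L)$.

When $\min_tM_t\ge1/2$, the identity $r_t-1=(M_t-M_{t-1})/M_{t-1}$ and the Cauchy–Schwarz inequality give $T_j\le2\sqrt L\,S$. Therefore, for $0<\lambda\le1$,
$$\mathbb P(T_j>\lambda)\le4\gamma(L)+\frac{12\sqrt L\,\gamma(L)}{\lambda}\le\frac{Cj^{-b}}{\lambda}.$$
Integrating the minimum of this bound and 1 gives $\mathbb E\min(1,T_j)=O(j^{-b}\log j)$, which is summable. Each $T_j$ is finite, so $\sum_jT_j<\infty$ almost surely. ∎

### A.3 Proof of Lemma 3

Regard $r_t$ as a function of a history $p$ and a future path $z=(z_1,z_2,\dots)$. By (2.1), the series $\sum_t|r_t-1|$ also converges $\mu^-\otimes\mu^+$-almost everywhere. Hence
$$\rho(p,z)=\prod_{t\ge1}\min\{1,1/r_t(p,z)\}>0\qquad\mu^-\otimes\mu^+\text{-a.e.}$$
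The sets $B_c=\{p:\mu^+(\rho(p,\cdot)\ge c)\ge2/3\}$ therefore satisfy $\mu^-(B_c)\to1$ as $c\to0$.

Start from independent histories, and at each date draw $(y_t,y'_t)$ from the maximal coupling of the two predictive distributions. This coupling is nonanticipative. Let $s(p,p')$ be the probability that, from histories $p,p'$, the copies agree at all later dates. For positive numbers we have
$$\min(q,q')\ge q^0\min(1,q/q^0)\min(1,q'/q^0).$$
Multiplying over dates and integrating gives
$$s(p,p')\ge\int\rho(p,z)\rho(p',z)\,\mu^+(dz),$$
which is at least $c^2/3$ when $p,p'\in B_c$.

At every date each history has law $\mu^-$. So, with probability at least $2\mu^-(B_c)-1$, both histories lie in $B_c$ at infinitely many dates. Let $E$ be the event of eventual agreement. By Lévy's zero–one law,
$$s(\underline y_t,\underline y'_t)\le\mathbb P(E|\mathcal G_t)\longrightarrow\mathbf 1_E\quad\text{a.s.}$$
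Thus $\mathbb P(E)\ge2\mu^-(B_c)-1$. Letting $c\to0$ completes the proof. ∎

### A.4 Proof of Lemma 4

By applying the Gaussian c.d.f. to each coordinate, we may assume that $y_t\in[0,1]^n$ and look for innovations $u_t$ that are uniform on $[0,1]^n$.

The joint laws of two processes $X,Y$ with compact state spaces and *given* marginal laws form a weakly compact set. Lusin's theorem gives the following property on this set.

**(C)** The expectation $\mathbb E\,c(a(X),b(Y))$ is continuous in the joint law whenever $a,b$ are Borel maps into Euclidean spaces and $c$ is bounded and continuous.

The absence of Granger causality from $Y$ to $X$ is equivalent to
$$\mathbb E[a(X)b(\underline Y_t)]=\mathbb E\big[\mathbb E(a(X)|\underline X_t)\,b(\underline Y_t)\big]$$
for all $t$ and all bounded Borel $a,b$. These conditions are linear in the joint law, and closed by (C).

Let $\mathcal J$ be the set of stationary joint laws of $y$ and an i.i.d. uniform sequence $u$ in which neither causes the other. It is compact and metrizable, and it contains the product law. Define
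$$D_y=\inf_b\mathbb E|y_0-b(\underline u_0)|^2,\qquad D_u=\inf_a\mathbb E|u_0-a(\underline y_0)|^2,$$
where $a,b$ range over Borel maps into $[0,1]^n$. By (C), the sets $\{D_y<1/k\}$ and $\{D_u<1/k\}$ are open in $\mathcal J$. We show that they are dense. Fix $\lambda\in\mathcal J$.

**(i) Simulation with auxiliary noise.** Let $(X,Y)$ stand for either $(y,u)$ or $(u,y)$. Let $(\xi_t)$ be i.i.d. uniform on $[0,1]$ and independent of $X$, and split each $\xi_t$ into three independent uniform variables. They are used as follows.

- The first declares $t$ a *restart* with probability $\theta$.
- At a restart, the second draws an artificial history $P_t$ from $\lambda(\underline Y_{t-1}\in\cdot\,|\underline X_{t-1})$. At other dates, $P_t=(\hat Y_{t-1},P_{t-1})$.
- The third draws $\hat Y_t$ from $\lambda(Y_t\in\cdot\,|\underline X_t,\underline Y_{t-1}=P_t)$.

Then $\hat Y_t$ is a fixed Borel function of $(\underline X_t,\underline\xi_t)$. Under $\lambda$, the history $\underline Y_t$ is independent of $X$ given $\underline X_t$. By induction from the last restart, it follows that, given the restart dates, $(X,P_t,\hat Y_t)$ has the $\lambda$-law of $(X,\underline Y_{t-1},Y_t)$. Consequently the law of $(X,\hat Y)$ tends to $\lambda$ as $\theta\to0$.

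**(ii) The set $\{D_u=0\}$ is dense.** Apply (i) with $X=y$. The predictive distributions are atomless. So there is a stationary sequence $w_t$, which is $\mathcal F_t$-measurable, uniform on $[0,1]$ and independent of $\mathcal F_{t-1}$, with $\mathcal F_t=\mathcal F_{t-1}\vee\sigma(w_t)$. Write $\hat u_t=\phi_t(w_t,\xi_t)$, where the function $\phi_t$ is determined by $(\underline y_{t-1},\underline\xi_{t-1})$.

Given $(\underline y_{t-1},\underline\xi_{t-1},P_t)$, the pair $(y_t,\hat u_t)$ follows the one-step transition of $\lambda$ from $(\underline y_{t-1},P_t)$. Hence $\hat u_t$ is conditionally uniform, and $\phi_t$ almost surely maps Lebesgue measure to Lebesgue measure. Such maps form a separable subset of $L^2$. We can therefore approximate $\hat u_t$ arbitrarily well in mean square by
$$u'_t=\phi^{\,i(\underline y_{t-1}),\,l(\underline\xi_{t-1})}(w_t,\xi_t),\tag{A.1}$$
where $i,l$ take finitely many values and each $\phi^{i,l}$ is measure preserving.

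We now take the auxiliary noise from the remote digits of $w_t$ [see Beiglböck et al. (2022) for related finite-horizon results]. Form $\xi^r_t$ from the binary digits $r+1,r+3,\dots$ of $w_t$, and $w^r_t$ from the remaining digits. Define $u^r$ by (A.1) with $(w^r,\xi^r)$ in place of $(w,\xi)$. The pair $(w^r_t,\xi^r_t)$ is uniform on the square and independent of $\mathcal F_{t-1}$. Hence $u^r_t$ is uniform, independent of $\mathcal F_{t-1}$, and $\mathcal F_t$-measurable. The law of $(y,u^r)$ thus belongs to $\mathcal J$ and has $D_u=0$.

For fixed $k$, the vector $(\xi^r_t)_{|t|\le k}$ is independent of the σ-field generated by $\mathcal F_{-k-1}$ and the first $r$ digits of $w_{-k},\dots,w_k$. These σ-fields increase to $\mathcal F_k$, and $|w^r_t-w_t|\le2^{-r}$. So the joint law of $y$ and $(w^r,\xi^r)$ tends to that of $y$ and $(w,\xi)$, with both marginal laws fixed. By (C), the law of $(y,u^r)$ tends to that of $(y,u')$, which can be made arbitrarily close to $\lambda$.

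**(iii) The sets $\{D_y<1/k\}$ are dense.** Fix $\eta>0$. Let $\kappa_t$ be the conditional law of $(y_t,y'_t)$ given both histories in the assumed coupling. Choose a version whose margins are the two predictive distributions for all histories. By hypothesis and Fubini's theorem, there are a horizon $h$ and a history $p^*$ with the following property. If $\kappa_1,\dots,\kappa_h$ are run from $(p,p^*)$ with $p\sim\mu^-$, the expected fraction of disagreements is less than $\eta$.

Apply (i) with $X=u$ and $\theta=\eta/h$. Then $\hat y_t$ is a function of the current and past values of the i.i.d. sequence $Z_t=(u_t,\xi_t)$. We construct a true copy $y$ that tracks $\hat y$. Draw $\underline y_0\sim\mu^-$ independently of $Z$.

Consider successively the blocks $\{s+1,\dots,s+h\}$, for $s=0,h,2h,\dots$. Let $\tilde y$ be the continuation of the artificial history $(\hat y_s,P_s)$ obtained by ignoring the restarts in the block. That history has law $\mu^-$, and given the whole past each $\tilde y_t$ follows its own predictive distribution. Start a reference path $y^*$ from $p^*$ at date $s$. At each date $t$ of the block, use fresh noise to make two draws.

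1. Draw $y^*_t$ from its conditional law given $\tilde y_t$ under $\kappa_{t-s}$, evaluated at the histories of $(\tilde y,y^*)$.
2. Draw $y_t$ from its conditional law given $y^*_t$ under $\kappa_{t-s}$, evaluated at the histories of $(y,y^*)$.

Given the whole past, both $(\tilde y_t,y^*_t)$ and $(y_t,y^*_t)$ follow $\kappa_{t-s}$. Therefore $y$ has the correct law, and neither of $y$ and $Z$ causes the other. On every block, the expected fraction of dates with $y_t\ne\hat y_t$ is at most $2\eta+\theta h=3\eta$.

Take a limit point of the averages of the shifted laws of $(y,Z)$. It is stationary and satisfies both noncausality conditions. By (C), it has $\mathbb E|y_0-\hat y_0|^2\le3n\eta$.

Finally, interleave the digits of $\xi_t$ with the remote digits of the first coordinate of $u_t$. This gives an almost everywhere invertible recoding $\tilde u_t$ of $Z_t$, uniform on $[0,1]^n$, with $|\tilde u_t-u_t|\le\eta$. The law of $(y,\tilde u)$ belongs to $\mathcal J$, has $D_y\le3n\eta$, and tends to $\lambda$ as $\eta\to0$.

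**(iv) Conclusion.** By Baire's theorem, $D_y=D_u=0$ on a dense subset of $\mathcal J$. For such a law, $\sigma(\underline u_t)=\mathcal F_t$ up to null sets, so $u$ is a fundamental innovation. If $u^\circ$ is any innovation, the law of $(y,u^\circ)$ belongs to $\mathcal J$ and is a limit of such laws. Since $u^\circ_0$ is a Borel function of $y$, (C) gives $\mathbb E|u_0-u^\circ_0|^2\to0$ along this sequence. The corresponding Gaussian innovations converge in probability and have a fixed law, so they converge in mean square. ∎

## Appendix B: Proof of Proposition 3

Fix a small $\eta>0$. It suffices to obtain $R^2\le C\sqrt\eta$ with an absolute constant $C$. Let $j_0$ be a sufficiently large integer, depending only on $\eta$. For $j\ge j_0$ put
$$N_j=2^j,\quad M_j=4N_j,\quad n_j=4^j,\quad a_j=M_j^{-1/2},\quad p_j=j^3a_j,\quad\tau_j=p_j/M_j,\quad\theta_j=M_j^{-4}.$$

### B.1 The Construction

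**Letters.** Let $F$ be the c.d.f. of $\frac12N(-1,\eta)+\frac12N(1,\eta)$. We construct a process $u_t\in(0,1)$ and set $y_t=F^{-1}(u_t)$. Start from
$$K_{j_0-1}=[\tfrac\eta8,\tfrac12-\tfrac\eta8]\cup[\tfrac12+\tfrac\eta8,1-\tfrac\eta8].$$
In the interior of each component of $K_{j-1}$, place $2n_j$ disjoint closed intervals of equal length, filling a fraction $1-\theta_j$ of it. Label them by $(i,\sigma)\in\{1,\dots,n_j\}\times\{\pm1\}$, and let $K_j$ be the union of all these intervals. Its length $c_j$ is at least $1-\eta\ge1/2$.

The *letter* $s^j_t$ of level $j$ is the label of $u_t$ if $u_t\in K_j$, and is blank otherwise.

For each label $l$, take a smooth function $\chi^j_l$ with values in $[0,1]$ that equals 1 on the intervals labelled $l$. Build these functions from translates of a single bump, with disjoint supports in the interior of $K_{j-1}$. A *reading* of level $j$ is a random letter, equal to $l$ with probability $\chi^j_l(u_t)$ and blank with the remaining probability. It equals $s^j_t$ unless $u_t\in K_{j-1}\setminus K_j$.

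**Codes.** To each word $b$ of $M_j$ letters of level $j+1$, assign a vector $h^j(b)\in\{\pm1\}^{n_j}$, so that the vectors of distinct words differ in at least $n_j/4$ coordinates. A greedy choice achieves this. Indeed, by Hoeffding's inequality each chosen vector excludes at most a fraction $e^{-n_j/8}$ of the cube, and $(2n_{j+1}+1)^{M_j}\le e^{n_j/8}$ for large $j$. Define
$$\psi^j_b=\sum_{i,\sigma}\sigma\,h^j_i(b)\,\chi^j_{(i,\sigma)}.$$
This function is bounded by 1 and constant on each component of $K_j$. It vanishes outside $K_{j-1}$ and has integral zero on each component of $K_{j-1}$.

**Hidden state.** Level $j$ is either *off*, or holds a clock in $\{1,\dots,2M_j\}$ and a word $b^j$ of between 1 and $M_j$ letters of level $j+1$. An off level has clock 0 and an empty word. The word is *full* if its length is $M_j$. Let $H_j$ be this finite set of states.

There is also a *display*, which holds the last $M_*$ readings of levels $j_0$ and $J$, and determines a sign $v\in\{\pm1\}$. The integers $J,M_*$, the rule defining $v$, and a probability $\theta_*>0$ are chosen in B.4. Sections B.2 and B.3 are valid for any such choice.

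The complete state $z$ has only finitely many levels on, so it ranges over a countable set $\mathcal Z$.

**Observation.** Let $\psi^*$ be smooth, bounded by 1, odd about $1/2$, and equal to 1 on the right component of $K_{j_0-1}$. Given $z_{t-1}=z$, draw $u_t$ from
$$\ell_z(u)=\big(1+(1-\eta)v\psi^*(u)\big)\prod_{j:\ b^j\text{ full}}\big(1+a_j\psi^j_{b^j}(u)\big).$$
For large $j_0$ we have $\eta/2\le\ell_z\le4$.

When we integrate $\ell_z$ against a function that is constant on the components of $K_j$, the factors of levels above $j$ can be removed one at a time, starting with the highest. Moreover, under the uniform law on $K_j$, the side of $1/2$ and the letters of levels up to $j$ are independent and uniform. It follows that $\ell_z$ is a density and that
$$\mathbb P\big(s^j_t=(i,\sigma)\,|\,z\big)=\frac{c_j}{2n_j}\big(1+a_j\sigma h^j_i(b^j)\mathbf 1_{b^j\text{ full}}\big),\qquad\mathbb P(u_t\in K_{j-1}\setminus K_j\,|\,z)\le\theta_j,\tag{B.1}$$
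$$\mathbb E[\psi^j_b(u_t)\,|\,z]=0\quad\text{for every }b,\text{ if level }j\text{ is off.}\tag{B.2}$$

**Updating.** Independently across levels and dates, and independently of $u_t$ and the past, level $j$ is *scrambled* with probability $\theta_j$, is *called* with probability $\tau_j$, and otherwise has no event.

- If it is scrambled, its new state is uniform on $H_j$.
- If it is called, its clock is set to $2M_j$. If it has no event, a positive clock decreases by one.
- In these last two cases, the level is off if the new clock is 0. Otherwise it appends a reading of level $j+1$ to its word and keeps the last $M_j$ letters.

The display is scrambled, uniformly over its states, with probability $\theta_*$. Otherwise it appends its two readings and drops the oldest ones. All readings are independent given $u_t$.

### B.2 Mixing Rate and Smooth Transition Density

**Stationarity and mixing.** Realize all the draws with i.i.d. noise. Say that a call or scramble of level $j$ at date $s$ *covers* the interval $[s,s+2M_j]$. Date $t$ is a *renewal* if it is not covered and the display is scrambled at $t$. Let $U_t$ be the indicator of this event. Since $\sum_jM_j(\tau_j+\theta_j)<\infty$, we have $\mathbb EU_t>0$.

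By ergodicity, renewals occur arbitrarily far in the past. A chain started with all levels off has all levels off at each later renewal, where its state depends only on the current noise. Running the recursion from any earlier renewal therefore defines the same stationary chain $(z_t)$.

A chain started at date 0 from a fixed state with all levels off, and driven by the same noise, is independent of $z_0$. It coincides with $(z_t)$ from the first renewal on. So the $\beta$-mixing coefficient of $(z_t)$ at lag $k$ is at most $2\,\mathbb P(U_1=\dots=U_k=0)$.

For $m\ge1$, let $I$ be the indicator that no event covers both 0 and $m$. Then $U_0=IU_0'$ and $U_m=IU_m'$ with $I,U'_0,U'_m$ independent indicators. Hence
$$0\le\mathrm{Cov}(U_0,U_m)\le\mathbb P(I=0)\le\sum_{j:\,2M_j\ge m}(2M_j+1)(\tau_j+\theta_j)=O(m^{-1/2}\log^3m).$$
Chebyshev's inequality for $U_1+\dots+U_k$ gives the rate $O(k^{-1/2}\log^3k)$.

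**Smooth density.** Let $L(u,z'|z)$ be the joint density of $(u_t,z_t)$ given $z_{t-1}=z$. A level that is off in both $z$ and $z'$ contributes a factor that does not depend on $u$ and is at least $1-\tau_j-\theta_j$. Each of the finitely many other levels contributes a smooth factor that is at least $\theta_j/|H_j|$. The factor of the display is smooth and bounded below. So $L$ is smooth in $u$, and
$$L(u,z'|z)\ge\kappa(z)\,\omega(z'),$$
where $\kappa(z)>0$ and $\omega$ is the probability on $\mathcal Z$ proportional to $\prod_{j\text{ on in }z'}\theta_j/|H_j|$.

Identify $\mathcal Z$ with $\{0,1,2,\dots\}$. Take a smooth partition of unity $(\varpi_z)$ on $\mathbb R$ such that $\varpi_z=1$ on $[z-\frac14,z+\frac14]$, with supports in $(z-1,z+1)$ for $z\ge1$ and in $(-\infty,1)$ for $z=0$. Let $d_z$ be a smooth density supported in $[z-\frac14,z+\frac14]$.

Let $d$ be a smooth, strictly positive density with $\int\varpi_zd=\omega(z)$ for all $z$. To obtain it, start from a positive smooth function for which all these integrals are too small, and add multiples of the $d_z$. Define
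$$f_z(y',\zeta')=F'(y')\Big\{\kappa(z)d(\zeta')+\sum_{z'}\big[L(F(y'),z'|z)-\kappa(z)\omega(z')\big]d_{z'}(\zeta')\Big\},$$
$$f(y',\zeta'|y,\zeta)=\sum_z\varpi_z(\zeta)f_z(y',\zeta').$$
The sums are locally finite, so $f$ is a smooth, strictly positive transition density.

Draw $(y_t,\zeta_t)$ from $f_{z_{t-1}}$, and then draw $z_t$ with probabilities $\varpi_z(\zeta_t)$. The pair $(F(y_t),z_t)$ then has transition density $L$, and $(y_t,\zeta_t)$ is Markov with transition density $f$. In the stationary version, $(y_t)$ has the law constructed above. The dependence between dates 0 and $k$ passes through $(z_0,z_{k-1})$, which gives the same mixing rate. This proves statements 1 and 2.

### B.3 Propagation of Disagreements

Let $N=N_{j_0}$ and $V_t=(s^{j_0}_{t-N},\dots,s^{j_0}_{t-1})$.

**Lemma 5.** *In every nonanticipative coupling of $(y_t)$, we have $\mathbb P(V_t=V'_t)\le\eta$ for all $t\in\mathbb Z$.*

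**Proof:** Fix a level $j$, and drop this index from $M,a,p,\tau,\theta,h,\psi$. Let $W_t=(s^{j+1}_{t-M},\dots,s^{j+1}_{t-1})$, let $b_t$ be the word of level $j$ at date $t$, and put
$$w_t=\mathbb P(b_{t-1}=W_t\,|\,\mathcal F_{t-1}),\qquad e_t=\mathbb P(b_{t-1}\text{ full},\ b_{t-1}\ne W_t\,|\,\mathcal F_{t-1}).$$
A full but incorrect word requires a scramble or a wrong reading in the last $M$ dates. Hence $\mathbb Ee_t\le2M\theta$.

**(i) An episode can rarely be ruled out.** We claim that
$$\mathbb P\big(w_t<p/(2j^2)\big)\le9/j^2.\tag{B.3}$$
Let $A$ be the event that level $j$ has no call or scramble in $[t-4M-1,t-1]$. On $A$, the level is off throughout $[t-2M-1,t-1]$. For each of the $M$ dates $s\in[t-2M,t-M-1]$, let $A_s$ be the event that its only event in the first interval is a call at $s$. Let $B\in\mathcal F_{t-1}$ be the event that $u_r\notin K_j\setminus K_{j+1}$ for all $r\in[t-2M,t-1]$.

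On $A_s\cap B$, and for $s\le r\le t$, the word $b_{r-1}$ is full exactly when $r\ge s+M$, and it then equals $W_r$. The laws conditional on $A_s$ and on $A$ agree up to date $s-1$. Afterwards, level $j$ affects the other levels and the display only through the observations. On $B$, the two joint densities of the observations and of these other states therefore differ by the factor
$$D_s=\prod_{r=s+M}^{t-1}\big(1+a\psi_{W_r}(u_r)\big),$$
which is $\mathcal F_{t-1}$-measurable. Since $\mathbb P(A_s)\ge\tau\,\mathbb P(A)$, Bayes' formula gives, on $B$,
$$w_t\ge\sum_s\mathbb P(A_s|\mathcal F_{t-1})\ge\mathbb P(A|\mathcal F_{t-1})\,p\,\bar D,\qquad\bar D=\frac1M\sum_sD_s.$$

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. By (B.2) and successive conditioning, $\mathbb E(1/D_s|A)\le(1+2a^2)^M<8$. By convexity, $\mathbb E(1/\bar D|A)<8$ as well. Markov's inequality also gives $\mathbb P\big(\mathbb P(A|\mathcal F_{t-1})<1/2\big)\le2\mathbb P(A^c)$. The probability in (B.3) is thus at most
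$$8/j^2+3\mathbb P(A^c)+\mathbb P(B^c)\le8/j^2+3(4M+1)(\tau+\theta)+2M\theta\le9/j^2.$$

**(ii) Different words force a risk of disagreement.** By (B.1), the predictive probability of the letter $(i,\sigma)$ is
$$\frac{c_j}{2n_j}\Big(1+a\sigma\big[w_th_i(W_t)+e_{t,i}\big]\Big),\qquad|e_{t,i}|\le e_t.$$
If $W_t\ne W_t'$, then $h_i(W_t)=-h_i(W'_t)$ for at least a quarter of the indices $i$. The probability of a disagreement is at least the total variation distance between the two predictive laws. Therefore
$$\lambda_t:=\mathbb P(s^j_t\ne s'^j_t\,|\,\mathcal G_{t-1})\ge\frac a{16}(w_t-e_t-e'_t)\quad\text{on }\{W_t\ne W'_t\}.\tag{B.4}$$

**(iii) From one level to the next.** Fix a date $T$ and let $I_j=(T-2N_j,T-N_j]$. Let $E_j$ be the event that the letters of level $j$ agree throughout $I_j$. For $t\in I_j$ we have $I_{j+1}\subset[t-M,t-1]$. So, outside $E_{j+1}$, inequality (B.4) holds at every date of $I_j$.

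By (B.3), with probability at least $1-18/j^2$, at least half of these dates have $w_t\ge p/(2j^2)$. With probability at least $1-M^{-2}$, we have $\sum_{I_j}(e_t+e'_t)\le1$. When both hold and $E_{j+1}$ fails,
$$\sum_{t\in I_j}\lambda_t\ge\frac{aN_jp}{64j^2}-1=\frac j{256}-1.$$
Since $(1-\lambda)e^\lambda\le1$, successive conditioning gives $\mathbb E\big[\mathbf 1_{E_j}\exp\sum_{I_j}\lambda_t\big]\le1$. Consequently
$$\mathbb P(E_j\setminus E_{j+1})\le18/j^2+M_j^{-2}+e^{1-j/256}.$$

For large $j$, the interval $I_j$ precedes date 0, where the two copies are independent. Each letter has conditional probability at most $1/2$, so $\mathbb P(E_j)\le2^{-N_j}\to0$. Thus $\mathbb P(E_{j_0})$ is at most the sum of the displayed bounds over $j\ge j_0$, which is at most $\eta$ for large $j_0$. As $T$ is arbitrary, the lemma follows. ∎

### B.4 The Explained Share of Variance

Lemma 5 concerns a fine feature of the series. We now use the display to turn it into a statement about the sign of $y_t$.

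**An uncorrelated signal.** Number the possible values of $V_t$ from 1 to $R$, and put $H=2^{R+1}$. Let $o_l(k)=(-1)^{\lfloor k/2^l\rfloor}$ for $1\le l\le R$. If $l<l'$, a shift by $2^{l'}$ preserves $o_l$ and changes the sign of $o_{l'}$. Hence any translates of these two sequences are orthogonal over $H$ consecutive dates.

Call $t$ a *flag* if $s^J_t\in\{(1,1),(1,-1)\}$. By (B.1), this has probability $\phi=c_J/n_J$, whatever the past. Put
$$M_*=N+\lceil\phi^{-1}\log(1/\eta)\rceil,\qquad\theta_*=\eta/M_*.$$
Choose $J>j_0$ so large that $2H\phi\le\eta$ and $M_*\theta_J\le\eta$. This is possible because $\phi$ is of order $4^{-J}$ and $\theta_J$ is of order $16^{-J}$. Let $S_t$ be the last flag strictly before $t$, and define
$$\hat v_t=o_{V_{S_t}}(t-S_t).$$

In any nonanticipative coupling we have $\mathbb P(V_{S_t}=V'_{S'_t})\le5\eta$. To see this, note that $\mathbb P(S_t=s|\mathcal G_{s-1})=\phi(1-\phi)^{t-1-s}$, that these numbers sum to 1 over $s<t$, and that the same holds for $S'_t$. There are three cases.

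- If $S_t=S'_t=s$, agreement requires the event $\{V_s=V'_s\}\in\mathcal G_{s-1}$. By Lemma 5, this case contributes at most $\eta$.
- If $S_t<S'_t=s$, then $V_{S_t}$ is one of the two $\mathcal G_{s-2}$-measurable words $V_{s-1}$ and $V_{S_{s-1}}$. Each letter of level $j_0$ has conditional probability at most $\eta$. So the last letter of $V'_s$ matches the last letter of one of them with probability at most $2\eta$. This event belongs to $\mathcal G_{s-1}$, and the case contributes at most $2\eta$.
- The case $S'_t<S_t$ is symmetric.

If the two words differ and neither copy has a flag in the next $H$ dates, then $\hat v$ and $\hat v'$ are orthogonal over those dates. Therefore, for every $t$,
$$\frac1H\sum_{r=t}^{t+H-1}\mathbb E(\hat v_r\hat v'_r)\le6\eta.\tag{B.5}$$

**Displaying the signal.** Define the sign $v$ of the display at date $t-1$ by applying the formula for $\hat v_t$ to its stored readings, with $v=1$ if they do not determine it. It equals $\hat v_t$ unless one of four events occurs:

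- there is no flag in the last $M_*-N$ dates;
- the display was scrambled in the last $M_*$ dates;
- it misread level $J$ in the last $M_*$ dates;
- it misread level $j_0$ in the $N$ dates before $S_t$.

Each event has probability at most $\eta$. For the last one, summing over the values of $S_t$ gives the bound $N\theta_{j_0}\le\eta$.

Given the state, $y_t$ has sign $v$ with probability at least $(1-\eta/2)^2\ge1-\eta$. Since $\ell_z\le4$, the choice of $F$ gives $\mathbb E(y_t-\mathrm{sign}\,y_t)^2\le4\eta$. In particular $y_t$ has finite variance, and
$$\big[\mathbb E(y_t-\hat v_t)^2\big]^{1/2}\le2\sqrt\eta+2\sqrt{5\eta}\le7\sqrt\eta.\tag{B.6}$$

**Conclusion.** Let $\varepsilon$ be any nonlinear innovation of $(y_t)$, and apply (B.5) and (B.6) to the coupling (2.3). Letting $t\to\infty$ and using Proposition 1, we obtain
$$\mathbb E\big[\mathbb E(y_0|\underline\varepsilon_0)^2\big]\le6\eta+7\sqrt\eta\,(2+7\sqrt\eta)=O(\sqrt\eta).$$
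This quantity bounds both $\mathbb V[\mathbb E(y_0|\underline\varepsilon_0)]$ and $(\mathbb Ey_0)^2$, while $\mathbb Ey_0^2\ge(1-7\sqrt\eta)^2$. Hence $R^2(\varepsilon)\le C\sqrt\eta$ for small $\eta$, with $C$ independent of $\varepsilon$ and $\eta$. This proves statement 3. ∎
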